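# Condition-Number-Regularized Covariance Paths in Graphical Models Can Have Exponentially Many Knots with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of the condition-number-regularized covariance estimator (CondReg) has at most $p$ knots in dimension $p$. We show that no polynomial bound survives when zeros are prescribed in the precision matrix, even for data sampled from the model. We construct a Gaussian graphical model, and a distribution in it with condition number at most 6, whose path has $2^{\Omega(p^2/\log\log p)}$ knots with high probability once the sample size exceeds a fixed power of $p$. No linear model for the precision matrix gives more than $2^{O(p^2)}$ knots. In the same sampling regime, suitable coloured graphical models attain $2^{\Theta(p^2)}$ knots and suitable graphs of bounded bandwidth attain $2^{\Theta(p)}$. Both orders are optimal for their classes. The lasso behaves differently, since its exponentially long paths disappear under slight random perturbation of the data. Our bounds concern the exact path and do not restrict approximate path algorithms.

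## 1 Introduction

Condition-number-regularized covariance estimation (CondReg; Won et al., 2013) maximizes the Gaussian likelihood under an upper bound on the condition number. In many applications one also has a model for the precision matrix $\Omega=\Sigma^{-1}$. A *graphical model* sets $\Omega_{ij}=0$ at the non-edges of a graph (Dempster, 1972). A *coloured graphical model* additionally requires specified edges, or specified vertices, to have equal entries (Højsgaard and Lauritzen, 2008). Both are *linear models*, by which we mean linear spaces $L$ of symmetric $p\times p$ matrices containing $I$. Given the sample covariance matrix $S=n^{-1}\sum_{i=1}^n x_ix_i^T$, the CondReg estimate $\hat\Omega(\kappa)$ in the model $L$ solves

$$
\text{minimize }\ \operatorname{tr}(S\Omega)-\log\det\Omega\quad\text{subject to }\ \Omega\in L,\ \ \Omega\succ0,\ \ \operatorname{cond}(\Omega)\le\kappa. \tag{1}
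$$

When $L$ contains all symmetric matrices, Oh et al. (2015) show that the extreme eigenvalues of $\hat\Omega(\kappa)$ follow a piecewise linear curve. They find all its knots in $O(p)$ operations from the spectrum of $S$, and recommend the knots as the grid for cross-validation. Oh et al. (2016) extend the path algorithm to other orthogonally invariant losses, but treat sparse estimators one value of $\kappa$ at a time. Guo and Zhang (2017) study the statistical effect of combining sparsity with the constraint. These works leave open whether the short path survives the imposition of a model.

Experience with regression suggests that it might, at least for sampled data. Support vector machine and lasso paths can be exponentially long (Gärtner et al., 2012; Mairal and Yu, 2012). However, after Gaussian noise of inverse polynomial size is added to a design with at least as many observations as predictors, the lasso path has polynomially many knots with high probability (Li and Singer, 2018) and in expectation (Sharma, 2026). For parametric semidefinite programs, Hauenstein et al. (2022) prove that the analogous transition points are finite in number.

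In this paper we show that 1) there are graphical models in which the path of (1) has $2^{\Omega(p^2/\log\log p)}$ knots, and that 2) this holds for every $S$ in a ball of inverse polynomial radius around a well-conditioned covariance matrix of the model. It therefore holds with high probability for a sample of polynomial size. We also prove an upper bound that matches up to the factor $\log\log p$ in the exponent. For coloured models, and for graphs whose bandwidth is bounded by a sufficiently large constant, the exponents match up to constant factors.

The construction makes the zeros of $\Omega$ square a complex number $N$ times. The estimate is exactly feasible whatever the data, so noise affects each squaring only through a small *relative* error. Such errors do not stop the argument of the number from doubling, and each turn of the final number around the origin produces a knot.

Several ingredients have precedents. Repeated squaring in semidefinite programs goes back to Khachiyan (see Ramana, 1997), and Tarasov and Vyalyi (2008) simulate general arithmetic circuits. Angle doubling underlies the polygons of Ben-Tal and Nemirovski (2001). We pack many products into one matrix product following Strassen (1987), and our routing network adapts the induced matchings of Fischer et al. (2002).

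## 2 Number of knots of the solution path

We first recall the unstructured case (Won et al., 2013; Oh et al., 2015, Theorem 1).

**Proposition 1.** *Let $L$ contain all symmetric matrices, let $S$ have eigenvalues $l_1,\dots,l_p$, and let $1\le\kappa<\operatorname{cond}(S)$. The eigenvalues of $\hat\Omega(\kappa)$ are the numbers $1/l_i$ truncated to an interval $[u,v]$ with $v=\kappa u$. The point $(u,v)$ moves on a piecewise linear curve whose slope changes only when $u$ or $v$ meets some $1/l_i$.*

For any linear model and any nonzero $S\succeq0$, problem (1) has a unique solution, which is continuous in $\kappa$. Indeed, the objective is strictly convex, its feasible sublevel sets are compact locally uniformly in $\kappa$, and adding a small multiple of $I$ restores feasibility after a small decrease of $\kappa$. Let $\mu_-(\kappa)$ and $\mu_+(\kappa)$ be the multiplicities of the smallest and largest eigenvalues of $\hat\Omega(\kappa)$. We call $\kappa>1$ a *knot* if $(\mu_-,\mu_+)$ is not constant near $\kappa$. In Proposition 1 these are the usual knots, and there are at most $p$ of them.

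Our models are built from combinatorial objects that we call circuits. Let $U$ be a set of $m$ nodes. An *arc* $x\to y$ is an ordered pair of distinct nodes. A *circuit of depth $N$* has two kinds of arcs. Its *links* are the nonzero positions of a skew-symmetric matrix $\Gamma\in\{0,\pm1\}^{U\times U}$. Its *signals* are the outputs, inputs and wire arcs described next. They lie on distinct unordered pairs that carry no link.

**(C1) Blocks.** For $0\le t\le N$, block $t$ has a left column $j_t$, three right columns $k_{t,b}$, and, if $t\ge1$, three rows $i_{t,a}$, where $a,b\in\mathbb Z_3$. These are distinct nodes, although different blocks may share nodes.

- For $t<N$, *output* number $b$ is the arc $k_{t,b}\to j_t$.
- For $t\ge1$, the twelve *inputs* are $i_{t,a}\to j_t$ and $i_{t,a}\to k_{t,b}$. Their *sources* are, respectively, outputs $a$ and $b-a$ of block $t-1$.
- The rows of block $0$ are two nodes $o,o'$ that meet no signal. Their rows of $\Gamma$ are $(-1,1,-1,0)$ and $(-1,0,1,-1)$ in columns $(j_0,k_{0,0},k_{0,1},k_{0,2})$, and zero elsewhere.

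**(C2) Connections.** The circuit is either wired or tied. In a *wired* circuit, each input $e_\rho$ is joined to its source $e_0$ by a *wire* of arcs $e_0,e_1,\dots,e_\rho$. If $e_{r-1}$ is $x\to y$, then $e_r$ lies on a pair $\{x',y\}$ with $\Gamma_{xx'}=-1$. All wires have the same length and share no arcs except sources. In a *tied* circuit there are no wires; we put $\rho=1$ and write $e_0,e_1$ for the source and the input. In either case, if $e_0$ is an output of block $t$, then $e_r$ has *level* $t(\rho+1)+r$.

The three pairs within $U_*=\{j_N,k_{N,0},k_{N,1}\}$ are the *test pairs*, and they must carry no arc. A pair is *constrained* if it is a test pair, carries an output, or carries an arc of a wire.

A node $x$ is a *parent* of $\{y,y'\}$ if $x\to y$ and $x\to y'$ are both arcs. The *intended* parents of an output pair or a test pair are the rows of its block. For a wire arc $e_r$ with $r\ge1$, the intended parent is the tail of $e_{r-1}$.

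**(C3) No interference.** Test pairs have no unintended parents. If a constrained pair carries a signal of level $\ell$, then each unintended parent is joined to it by at least one signal of level greater than $\ell$.

**(C4) Remaining pairs.** Every unconstrained pair is declared *free* or *void*. Void pairs carry no arc and have no parent. Some set $U_0\supseteq U_*$ contains no void pair, while all pairs joining $U_*$ to $U\setminus U_0$ are void. Declaring every unconstrained pair free always satisfies this condition, with $U_0=U$.

Let $L_0$ consist of the symmetric matrices

$$
\begin{pmatrix}W&B\\B^T&D\end{pmatrix} \tag{2}
$$

with blocks indexed by $U$ such that

- $W$ is diagonal;
- $B_{xy}=0$ unless $x=y$ or $x\to y$ is an arc;
- $D_{xy}=0$ unless $x=y$ or $\{x,y\}$ is free;
- in a tied circuit, the entry of $B$ at each input equals the entry at its source.

For $p\ge3m$, put $q=p-2m$. The *model of the circuit*, $L$, consists of the direct sums of a diagonal matrix of order $q$ and a *main block* in $L_0$. It is a graphical model for a wired circuit, and a coloured graphical model for a tied circuit.

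We next choose the data. Norms are Euclidean or Frobenius norms. We write $O^*(\varepsilon)$ for a quantity of norm at most $p^{C_0}\varepsilon$, with $C_0$ an absolute constant. Let $\delta=p^{-C_1}$. The absolute constant $C_1$ is chosen last, so that the finitely many bounds $O^*(\delta^{1/2})$ below are as small as needed.

For $4\le v\le6$, let $W^\circ$ be diagonal with entry $w_o=(v-2)/2$ at $o$ and $w=(v-3)/2$ elsewhere. With the orthogonal matrix $V=\exp(\delta\Gamma)$, define

$$
u=1+\frac mq\Big(1-\frac v6\Big),\qquad A^\circ=[I\ \ V]^TW^\circ[I\ \ V],\qquad \Omega^\circ(v)=\operatorname{diag}(uI_q,\ vI-A^\circ). \tag{3}
$$

The eigenvalues of $\Omega^\circ(v)$ are $u,2,3,v$, with multiplicities $q,1,m-1,m$. Its eigenspaces do not depend on $v$, and $1\le u\le4/3$. Formula (3) describes one straight segment of the unstructured path for $S^\circ=\Omega^\circ(6)^{-1}$. The corresponding parameter $\kappa(v)=v/u$ is increasing and maps $[4,5]$ into $[3,5]$. The structured path stays close to this segment.

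**Lemma 1.** *There is a matrix $\Sigma$ with $\Sigma^{-1}\in L$ and $I\preceq\Sigma^{-1}\preceq6I$ such that, whenever $\|S-\Sigma\|\le\delta^2$ and $4\le v\le5$,*

$$
\hat\Omega(\kappa(v))=\Omega^\circ(v)+O^*(\delta^{3/2}).
$$

**Proof.** See Appendix 1. ∎

Fix such an $S$ and let $4\le v\le5$. Put $\hat v=\kappa\lambda_{\min}(\hat\Omega)$, and let $A\succeq0$ be $\hat vI$ minus the main block of $\hat\Omega$. Then $A\in L_0$ and $A=A^\circ+O^*(\delta^{3/2})$. From now on, $W,B,D$ denote the blocks (2) of $A$. The Schur complement

$$
R=D-B^TW^{-1}B\succeq0
$$

is controlled by the vector $\zeta\in\mathbb R^3$ of its entries on the test pairs.

**Lemma 2.** *We have $\mu_+=m-\operatorname{rank}R$ and $R=O^*(\|\zeta\|)$. If the product of the entries of $\zeta$ is negative, then $\operatorname{rank}R\ge2$. If $\zeta$ is a positive multiple of a vector in $[0.99,1.01]^3$, then $\operatorname{rank}R=1$.*

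**Proof.** See Appendix 1. ∎

The bound on $R$ has no additive error, however small $\zeta$ is. This lets the equations $D_{xy}=0$ control entries of $B$ far below the noise level of $S$.

**Lemma 3.** *If $N\ge10$ and $\|S-\Sigma\|\le\delta^2$, then $[3,5]$ contains at least $2^{N-6}$ knots, and at least $2^{N-6}$ points at which $\hat\Omega$ is not real analytic.*

**Proof.** See Appendix 1. ∎

It remains to build deep circuits on few nodes. There can be quadratically many signals, but (C3) limits how they may share nodes. We pass the wires through copies of the following network. In a *layered* graph, edges join only consecutive layers.

**Lemma 4.** *For every sufficiently large prime $\nu$, there is a layered graph with $O(\log\log\nu)$ layers of size $O(\nu)$, whose first and last layers are copies of $\mathbb Z_\nu$, with the following property. For each $s\in\mathbb Z_\nu$, there are vertex-disjoint paths through the layers from $x$ to $x+s$, one for each $x\in\mathbb Z_\nu$, whose union is an induced subgraph.*

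**Lemma 5.** *For an absolute constant $c>0$ and all sufficiently large $p$, each of the following exists on at most $p/3$ nodes:*

*(a) a wired circuit of depth at least $cp$ whose model has bandwidth bounded by an absolute constant, after reordering the variables;*

*(b) a wired circuit of depth at least $cp^2/\log\log p$;*

*(c) a tied circuit of depth at least $cp^2$.*

**Proofs.** See Appendix 2. ∎

Lemmas 1, 3 and 5 together give the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $p$ and each case below, there are a model $L$ of the stated type and a matrix $\Sigma$ with $\Sigma^{-1}\in L$ and $I\preceq\Sigma^{-1}\preceq6I$ having the following property. For every symmetric $S$ with $\|S-\Sigma\|\le p^{-C}$, the path of (1) has at least $2^{cf(p)}$ knots in $[3,5]$, and fails to be analytic at no fewer than $2^{cf(p)}$ points.*

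| Case | Type of model | $f(p)$ |
|---|---|---|
| (a) | graphical, with bandwidth at most $C$ | $p$ |
| (b) | graphical | $p^2/\log\log p$ |
| (c) | coloured graphical | $p^2$ |

**Proof.** Take the model of the corresponding circuit in Lemma 5 and the matrix $\Sigma$ of Lemma 1. Choose $C\ge2C_1$ larger than the bandwidth in Lemma 5(a), and apply Lemma 3. ∎

A standard count of connected components shows that cases (a) and (c) cannot be improved beyond the constant in the exponent.

**Theorem 2.** *For every linear model $L$ and every nonzero $S\succeq0$, the path has $2^{O(p^2)}$ knots. If the matrices in $L$ have bandwidth at most $k$, where $k\ge1$, it has $2^{O(pk^2)}$ knots.*

**Proof.** See Appendix 3. ∎

**Remark 1.** We have not closed the gap of $\log\log p$ in case (b). It comes entirely from the number of layers in Lemma 4.

## 3 Consequences for path algorithms and cross-validation

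The ball in Theorem 1 is large enough to absorb sampling error.

**Corollary 1.** *Let $L,\Sigma,f$ be as in any case of Theorem 1, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors with $n\ge p^{2C+3}$. With probability at least $1-2/p$, the path has at least $2^{cf(p)}$ knots and at least $2^{cf(p)}$ points of non-analyticity.*

**Proof.** Since $\Sigma\preceq I$,

$$
E\|S-\Sigma\|^2=\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}{n}\le\frac{2p^2}{n}.
$$

Markov's inequality gives $\Pr(\|S-\Sigma\|>p^{-C})\le2/p$. ∎

Any algorithm that lists the knots or the analytic pieces of the path therefore needs $2^{\Omega(f(p))}$ steps in expectation on these models. Cross-validation over the knots needs as many evaluations. This is so although the model is correct, the population is well conditioned, and the unstructured path for the same data has at most $p$ knots.

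**Remark 2.** The knots carry very little statistical information. By Lemma 1, the part of the path that contains them lies within $O^*(\delta^{3/2})$ of one unstructured segment. The recursion (9) below gives $R=O^*(2^{-2^N})$, so the eigenvalues that separate from $\hat v$ do so by doubly exponentially small amounts. Thus the theorem does not make approximation difficult. It shows that, once a model is imposed, a general method needs to choose its grid by a criterion other than the knots.

## Appendix 1

Write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. Put

$$
\theta=\frac12\Big(\frac1v-\frac16\Big),\qquad Q^\circ=\begin{pmatrix}-V\\I\end{pmatrix},\qquad Z^\circ=\theta Q^\circ Q^{\circ T}.
$$

For $v\le5$ we have $\theta\ge1/60$. Since $Q^\circ Q^{\circ T}/2$ is the orthogonal projection onto the kernel of $A^\circ$,

$$
G:=S^\circ-\Omega^\circ(v)^{-1}=\operatorname{diag}\big((1-1/u)I_q,\ -Z^\circ\big). \tag{4}
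$$

**Proof of Lemma 1.** We first find a member of $L$ close to $\Omega^\circ(v)$, for $4\le v\le6$. Define a matrix $Y$ supported on the signals as follows. At a signal $x\to y$ on a constrained pair, set $Y_{xy}=-(\Gamma^TW^\circ\Gamma)_{xy}/w$. In a tied circuit, give each input the value at its source. Put $\tilde V=I+\delta\Gamma+\delta^2Y=V+O^*(\delta^2)$.

The positive semidefinite matrix $[I\ \tilde V]^TW^\circ[I\ \tilde V]$ meets all the requirements of $L_0$, except on the constrained pairs of its lower right block. On such a pair with a signal $x\to y$, its entry is

$$
\delta^2\big(wY_{xy}+(\Gamma^TW^\circ\Gamma)_{xy}\big)+O^*(\delta^3)=O^*(\delta^3).
$$

On a test pair the entry is $O^*(\delta^4)$, by (C3). Let the symmetric matrix $E=O^*(\delta^3)$ cancel these entries, and set

$$
\tilde A=[I\ \tilde V]^TW^\circ[I\ \tilde V]+E+\|E\|I,\qquad \tilde\Omega(v)=\operatorname{diag}(uI_q,\ vI-\tilde A).
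$$

Then $\tilde A\succeq0$, $\tilde\Omega\in L$ and $\tilde\Omega=\Omega^\circ+O^*(\delta^2)$. Consequently $uI\preceq\tilde\Omega\preceq vI$. Because $[I\ \tilde V]Q^\circ=\tilde V-V$, we also have $\langle Z^\circ,\tilde A\rangle=O^*(\delta^3)$.

Take $\Sigma=\tilde\Omega(6)^{-1}$. If $\|S-\Sigma\|\le\delta^2$, then $S=S^\circ+O^*(\delta^2)$ and $S\succeq I/7$.

Now let $v\le5$ and $\kappa=\kappa(v)$. The feasible set of (1) is a cone, so $\operatorname{tr}(S\hat\Omega)=p$. Hence $\lambda_{\min}(\hat\Omega)\le7$ and $\hat\Omega\preceq35I$. The definition of $u$ gives $q(1-1/u)=\kappa\operatorname{tr}Z^\circ$. By (4), it follows that $\langle G,\Omega\rangle\ge0$ for every feasible $\Omega$, that $\langle G,\Omega^\circ\rangle=0$, and that $\langle G,\tilde\Omega\rangle=\langle Z^\circ,\tilde A\rangle$.

Let $f_0$ be the objective of (1) with $S^\circ$ in place of $S$. Its gradient at $\Omega^\circ$ is $G$. Its Hessian is at least $35^{-2}$ on $\{0\prec\Omega\preceq35I\}$ and at most $1$ on $\{\Omega\succeq I\}$. The optimality of $\hat\Omega$ for $S$ now gives

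$$
\begin{aligned}
\frac{\|\hat\Omega-\Omega^\circ\|^2}{2\cdot35^2}&\le f_0(\hat\Omega)-f_0(\Omega^\circ)\\
&\le f_0(\tilde\Omega)-f_0(\Omega^\circ)+\|S-S^\circ\|\,\|\hat\Omega-\tilde\Omega\|\\
&\le O^*(\delta^3)+O^*(\delta^2)\|\hat\Omega-\Omega^\circ\|.
\end{aligned}
$$

The claim follows. ∎

**Proof of Lemma 2.** By Lemma 1, the eigenvalues of the main block are strictly greater than $\lambda_{\min}(\hat\Omega)$. With the diagonal block held fixed, the main block is therefore a local, and hence global, minimizer over $L_0$ under the sole constraint of being at most $\hat vI$. Slater's condition holds. So there is a multiplier $Z\succeq0$ with $AZ=0$ such that $Z$ plus the main block of $S-\hat\Omega^{-1}$ is orthogonal to $L_0$. Comparison with (4) gives

$$
\langle Z-Z^\circ,E\rangle=O^*(\delta\|E\|)\qquad(E\in L_0).
$$

Taking $E=I$ shows that $Z=O^*(1)$.

Let $T$ be the lower right block of $Z$. The equation $AZ=0$ says that

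$$
Z=QTQ^T,\qquad TR=0,\qquad\text{where } Q=\begin{pmatrix}-W^{-1}B\\I\end{pmatrix}.
$$

Both $Q$ and $Q^\circ$ equal $[-I\ \ I]^T+O^*(\delta)$. Thus, in terms of the blocks of $E\in L_0$,

$$
\langle T-\theta I,\ E_{11}-E_{12}-E_{21}+E_{22}\rangle=O^*(\delta\|E\|).
$$

Choose $E$ first to indicate a diagonal or free position of $D$. Then choose it to indicate a signal on a constrained pair, together with any inputs tied to it; those inputs lie on free pairs. We conclude that every entry of $T-\theta I$ is $O^*(\delta)$, except possibly on void pairs and test pairs.

The matrix $R$ vanishes on void pairs. Let $R_*$ be its principal block on $U_*$, and put

$$
R'=R_{UU_*}R_*^+R_{U_*U},\qquad R''=R-R',
$$

where $+$ denotes the pseudoinverse. Both matrices are positive semidefinite, and the rows of $R''$ in $U_*$ vanish. By (C4), $R'$ is supported on $U_0\times U_0$, so $R''$ also vanishes on void pairs. Therefore

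$$
0=\langle T,R\rangle\ge\langle T,R''\rangle=\theta\operatorname{tr}R''+O^*(\delta\|R''\|),
$$

which forces $R''=0$. Thus $R$ is supported on $U_0\times U_0$, and $\operatorname{rank}R=\operatorname{rank}R_*\le3$. The kernel of $A$ has dimension $m-\operatorname{rank}R>0$, and this dimension is $\mu_+$.

Put $U_1=U_0\setminus U_*$ and $H=-T_{U_1U_1}^{-1}T_{U_1U_*}=O^*(\delta)$. From $TR=0$ we obtain

$$
R_{U_0U_0}=\begin{pmatrix}I\\H\end{pmatrix}R_*\begin{pmatrix}I\\H\end{pmatrix}^T,\qquad T_*R_*=0.
$$

Here $T_*=T_{U_*U_*}+T_{U_*U_1}H$ is a Schur complement, so it is positive semidefinite, and its diagonal entries are $\theta+O^*(\delta)$. The diagonal equations of $T_*R_*=0$ bound each diagonal entry of $R_*$ by $3\|\zeta\|$. Hence $R=O^*(\|\zeta\|)$.

If $R_*$ has rank at most one, the product of the entries of $\zeta$ is a square. This proves the first assertion on the rank.

For the second, rescale so that $\zeta\in[0.99,1.01]^3$, and suppose that $\operatorname{rank}R_*\ge2$. Then $T_*=gg^T$ and $R_*g=0$, where $|g_i/g_j|\le1.01$ for all $i,j$. Two entries of $g$, say $g_1$ and $g_2$, have the same sign. The first equation of $R_*g=0$ yields

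$$
(R_*)_{11}\le-0.99/1.01+1.01^2<0.1,
$$

and likewise $(R_*)_{22}<0.1$. This contradicts $(R_*)_{12}\ge0.99$ and $R_*\succeq0$. ∎

**Proof of Lemma 3.** On a constrained pair with a signal $y\to y'$, the equation $D_{yy'}=0$ reads

$$
\frac{B_{yy}}{W_{yy}}B_{yy'}=-\sum_{x\text{ parent}}\frac{B_{xy}B_{xy'}}{W_{xx}}-R_{yy'}. \tag{5}
$$

On a test pair the same equation holds with left side zero. By Lemma 1,

$$
W=W^\circ+O^*(\delta^{3/2}),\qquad B=W^\circ(I+\delta\Gamma)+O^*(\delta^{3/2}).
$$

Let $\sigma_\ell$ be the largest $|B_e|$ over signals $e$ of level $\ell$, and let $M_\ell=\max_{\ell'\ge\ell}\sigma_{\ell'}=O^*(\delta^{3/2})$. The inputs of block $N$ have the highest level. Hence (C3), (5) and Lemma 2 give $R=O^*(M_\ell^2)$ for every $\ell$. Also by (C3), unintended parents contribute $O^*(\delta M_\ell)$ to an equation of level $\ell$.

For a wire arc $e_r$ with $r\ge1$, and for an output of a block $t\ge1$, each of level $\ell$, we therefore have

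$$
B_{e_r}=\delta B_{e_{r-1}}+O^*(\delta^{3/2}\sigma_{\ell-1}+\delta M_\ell), \tag{6}
$$

$$
B_{k_{t,b}j_t}=-\frac1w\sum_aB_{i_{t,a}j_t}B_{i_{t,a}k_{t,b}}+O^*(\delta\sigma_{\ell-1}^2+\delta M_\ell). \tag{7}
$$

In both cases $\sigma_\ell\le(\sigma_{\ell-1}+M_\ell)/2$. This inequality also holds at a level of tied inputs, where $\sigma_\ell=\sigma_{\ell-1}$.

At the highest level, $M_\ell=\sigma_\ell$. Whenever this equality holds, the inequality gives $\sigma_\ell\le\sigma_{\ell-1}$, so the equality holds at level $\ell-1$ too. Thus $M_\ell=\sigma_\ell$ at every level. Equations (6) and (7) then give $\sigma_\ell=O^*(\delta\sigma_{\ell-1})$ and $\sigma_\ell=O^*(\sigma_{\ell-1}^2)$, respectively, so the terms $\delta M_\ell$ can be dropped from both.

Let $s^t\in\mathbb R^3$ be the vector of entries of $B$ at the outputs of block $t$. Put $\gamma=\delta^\rho$ in a wired circuit and $\gamma=1$ in a tied one. Each input of block $t+1$ equals $\gamma$ times its source, up to $O^*(\gamma\delta^{1/2}\|s^t\|)$. For wires this follows by applying (6) $\rho\le p^2$ times. Hence (7) becomes

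$$
s^{t+1}_b=-\frac{\gamma^2}{w}\Big(\sum_as^t_as^t_{b-a}+O^*(\delta^{1/2}\|s^t\|^2)\Big), \tag{8}
$$

uniformly in $t$. For block $0$, equation (5) gives

$$
s^0=\delta^2(w_o,\ w-w_o,\ -w)+O^*(\delta^{5/2}).
$$

With $\omega=e^{2\pi i/3}$, set $z_t=\sum_b\omega^bs^t_b$ and $\eta_t=\sum_bs^t_b$. Then $3\|s^t\|^2=\eta_t^2+2|z_t|^2$, and

$$
z_0=\delta^2(1-\omega)(w_o+\omega w)+O^*(\delta^{5/2}),\qquad\eta_0=O^*(\delta^{5/2}).
$$

We claim that $z_t\ne0$ and $|\eta_t|\le10^{-3}|z_t|$ for all $t<N$. This holds for $t=0$. If it holds for some $t\le N-2$, the Fourier transform of (8) gives

$$
z_{t+1}=-\frac{\gamma^2}{w}z_t^2\big(1+O^*(\delta^{1/2})\big),\qquad|\eta_{t+1}|\le\frac{\gamma^2}{w}\big(10^{-6}+O^*(\delta^{1/2})\big)|z_t|^2. \tag{9}
$$

This proves the claim for $t+1$. The error bounds in (9) do not depend on $t$.

Each $z_t$ is a continuous nonvanishing function of $v\in[4,5]$. Let $\Delta_t$ be the net increase of its continuous argument. Then

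$$
\Delta_0=\arg(3+2\omega)-\arg(2+\omega)+O^*(\delta^{1/2})\ge0.18.
$$

By (9), $\Delta_{t+1}\ge2\Delta_t-0.01$, so $\Delta_t\ge0.17\cdot2^t$. In particular, $\phi=2\arg z_{N-1}$ has net increase at least $0.17\cdot2^N$.

For $s=s^{N-1}$, $z=z_{N-1}$ and $\eta=\eta_{N-1}$, we have

$$
3\sum_as_as_{b-a}=\eta^2+2\operatorname{Re}(\omega^{-b}z^2),\qquad3\sum_as_{-a}s_{1-a}=\eta^2-|z|^2.
$$

Equation (5) on the test pairs thus shows that $3w\zeta/(\gamma^2|z|^2)$ is within $10^{-3}$ of

$$
\big(-2\cos\phi,\ -2\cos(\phi-2\pi/3),\ 1\big).
$$

This vector is $(-2,1,1)$ when $\phi\equiv0$ and $(1,1,1)$ when $\phi\equiv4\pi/3$, modulo $2\pi$. By Lemma 2, $\operatorname{rank}R\ge2$ near each point of the first kind, and $\operatorname{rank}R=1$ near each point of the second kind.

The first hitting times of successive such values of $\phi$ give at least $0.17\cdot2^N/(2\pi)-2\ge2^{N-6}$ disjoint intervals with one endpoint of each kind. Each contains a knot in its interior.

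Finally, each entry of the diagonal block of $\hat\Omega$ is the truncation of $1/S_{ii}$ to $[\hat v/\kappa,\hat v]$. Hence $\hat v=\kappa\hat\Omega_{ii}$ for a fixed index $i$, namely one maximizing $S_{ii}$ in that block. If $\hat\Omega$ were analytic throughout the interior of one of our intervals, the $2\times2$ minors of $R$ would be analytic there too. They all vanish near one endpoint but not near the other, which is impossible. ∎

## Appendix 2

**Proof of Lemma 4.** Call $\Lambda\subseteq\mathbb Z_\nu$ *separated* if for each $s\in\Lambda$ there is an integer $\xi$ such that $\xi(s-s')/\nu$ is at distance at least $1/20$ from the integers for all other $s'\in\Lambda$. Nonzero dilates of separated sets are separated.

A separated set defines a *stage* with four layers,

$$
\mathbb Z_\nu,\qquad\mathbb Z_\nu\times\{0,\dots,19\},\qquad\mathbb Z_\nu\times\{0,\dots,19\},\qquad\mathbb Z_\nu.
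$$

Its edges join $x$ to $(x,i)$, then $(x,i)$ to $(x+s',i)$ for $s'\in\Lambda$, and then $(x,i)$ to $x$. To realize the shift $s\in\Lambda$, route $x$ through $i(x)=\lfloor20\{\xi x/\nu\}\rfloor$, where braces denote the fractional part.

An edge between the routes of $x$ and $x'\neq x$ would have to be a middle edge, with $i(x)=i(x')$ and $x-x'=s-s'$. Separation excludes this. The routes are therefore disjoint and their union is induced. By concatenating stages, it suffices to write $\mathbb Z_\nu$ as a sum of $O(\log\log\nu)$ separated sets.

Let $k$ be the largest integer with $(100k)^k\le\nu$, and put $g=100k$. Then $k$ is of order $\log\nu/\log\log\nu$. A Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^ke^{-k/8}$ points. Greedy selection thus gives at least $e^{k/8}$ words at pairwise distance at least $k/4$.

For each such word $\epsilon$, let $s_\epsilon$ be an integer nearest to $\nu\sum_{i=1}^k50\epsilon_ig^{-i}$. Modulo 1, the number $g^{i-1}s_\epsilon/\nu$ differs from $\epsilon_i/(2k)$ by at most

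$$
\frac1{2k(g-1)}+\frac1{2g}\le\frac1{50k}.
$$

Take $\xi=\sum_i(2\epsilon_i-1)g^{i-1}$. For another word $\epsilon'$, the number $\xi(s_\epsilon-s_{\epsilon'})/\nu$ is, modulo 1, within $1/25$ of $\operatorname{dist}(\epsilon,\epsilon')/(2k)\in[1/8,1/2]$. The residues $s_\epsilon$ therefore form a separated set $\Lambda$ with $|\Lambda|\ge e^{k/8}$.

We finish with an averaging argument familiar from Bourgain et al. (2004). For nonempty $X\subseteq\mathbb Z_\nu$, count the solutions of $x+\lambda s=x'+\lambda s'$ with $x,x'\in X$ and $s,s'\in\Lambda$. Their average number over $\lambda\ne0$ is at most $|X||\Lambda|+|X|^2|\Lambda|^2/(\nu-1)$. By the Cauchy–Schwarz inequality, some $\lambda\neq0$ satisfies

$$
|X+\lambda\Lambda|\ge\tfrac12\min(|X||\Lambda|,\ \nu-1).
$$

A sum of $O(\log\nu/k)=O(\log\log\nu)$ dilates thus has at least $(\nu-1)/2$ elements. Three copies of this sum add up to $\mathbb Z_\nu$, by the Cauchy–Davenport inequality $|X+Y|\ge\min(\nu,|X|+|Y|-1)$. ∎

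**Proof of Lemma 5.** *Placement of the blocks.* Fix $P\ge1$ and an even $h\ge0$. List the points $(c,d)$ of $\{0,\dots,P\}\times\{0,\dots,h\}$ by increasing $d$, with $c$ increasing for even $d$ and decreasing for odd $d$. Call them $(c_t,d_t)$ for $0\le t\le N=(P+1)(h+1)-1$. The last point is $(P,h)$. Each *move* $(\Delta c,\Delta d)$ between consecutive points is $(\pm1,0)$ or $(0,1)$.

Take $o,o'$ and seven *main classes* of nodes, $I_0,I_1,I_2,J,K_0,K_1,K_2$. Each class is a copy of the set of *sites* $X=\{-h,\dots,P+h\}$. Put

$$
i_{t,a}=(I_a,c_t),\qquad j_t=(J,c_t-d_t),\qquad k_{t,b}=(K_b,c_t+d_t).
$$

The inputs and outputs lie on distinct pairs.

Suppose that $(I_a,c')$, with $c'\ne c_t$, is a parent of $\{j_t,k_{t,b}\}$. Its two arcs are inputs of blocks $(c',d')$ and $(c',d'')$ with $d'+d''=2d_t$ and $d'\ne d''$. One of $d',d''$ exceeds $d_t$, so the corresponding input has a higher level than the outputs of block $t$. For $t=N$, no such parent exists. Moreover, the only nodes of the classes $I_a$ with arcs to $k_{N,0}$ are the rows of block $N$. The nodes $o,o'$ are parents only of pairs of columns of block $0$.

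These observations prove (C3) for the tied circuit. Declare all unconstrained pairs free, and take $P$ and $h$ to be small constant multiples of $p$. This proves (c).

*Wires.* The *type* of a wire specifies which of the twelve inputs it feeds and the move between its two blocks. There are at most 36 types. For each type take two *tracks* of classes, $F_0,\dots,F_\tau$ and $G_0,\dots,G_\tau$, with $\tau\ge4$. The classes $F_0$ and $G_0=J$ are the main classes of the tail and head of the source. The classes $F_\tau$ and $G_\tau$ are those of the tail and head of the input. All other classes are new and *private* to the type.

Links join consecutive classes of a track, with $\Gamma=-1$ in the forward direction. The classes with index $1$ or $\tau-1$ are copies of $X$, and the first and last links of each track join equal sites.

A wire uses one path $x_0,\dots,x_\tau$ in the first track and one path $y_0,\dots,y_\tau$ in the second. Its arcs lie successively on the pairs

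$$
x_0y_0,\ \ x_1y_0,\ \ x_1y_1,\ x_2y_1,\dots,x_{\tau-1}y_1,\ \ x_{\tau-1}y_2,\dots,x_{\tau-1}y_{\tau-1},\ \ x_\tau y_{\tau-1},\ \ x_\tau y_\tau. \tag{10}
$$

The tail of each arc is the end that moves next, and the last arc is $x_\tau\to y_\tau$. This gives (C2) with $\rho=2\tau$, provided the signals lie on distinct pairs. We will choose the remaining links and the paths to satisfy the following routing condition.

**(R)** Among wires of one type with the same $y_1$, the paths $x_1,\dots,x_{\tau-1}$ are disjoint and their union is induced in the track. Among those with the same $x_{\tau-1}$, the same holds for the paths $y_1,\dots,y_{\tau-1}$.

Wires of one type have distinct sources and distinct inputs, so (R) does put the signals on distinct pairs.

*Verification of (C3).* Call two classes adjacent if an arc joins them. For a given type, the private classes adjacent to a main class are

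- $F_1$, adjacent to $F_0$ and $G_0$;
- $G_1$, adjacent to $G_0$;
- $F_{\tau-1}$, adjacent to $F_\tau$;
- $G_{\tau-1}$, adjacent to $F_\tau$ and $G_\tau$.

Among these four classes, the adjacent pairs are $F_1G_1$, $F_{\tau-1}G_1$ and $F_{\tau-1}G_{\tau-1}$. Also $F_\tau\ne G_0$, and private classes of different types are never adjacent. Hence every triangle of classes is either some $I_aJK_b$ or is spanned by two consecutive pairs in (10).

In a triangle $I_aJK_b$, only a node of $I_a$ can be a parent, and that case was treated above.

In a triangle of the second kind, a parent and a pair carrying a signal span two linked nodes $x,x'$ and a node $y$, with signals on $\{x,y\}$ and $\{x',y\}$. These signals are consecutive arcs of one wire. For the first and last links of a track this holds because those links form a matching. For the other links it follows from (R). Thus the parent is either the intended one or is joined to the pair by the next arc of the wire, which has a higher level.

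No private node is a parent of a test pair. Indeed, no private class is adjacent to both $K_0$ and $K_1$. The only private classes adjacent to both $J$ and some $K_b$ are the classes $F_1$, and arcs between $F_1$ and $J$ point away from $J$. This proves (C3).

*Case (a).* Let $h=0$ and $\tau=4$, and let every class be a copy of $X$. In each track, link site $x$ of class 1 to site $x+1$ of class 2 for $x<P$, and link equal sites at the other steps. Each family in (R) contains at most one wire, so (R) holds.

Assign site $0$ to $o,o'$. Every arc joins sites at distance at most one. Declare an unconstrained pair free if its sites are at distance at most two, and void otherwise. Then (C4) holds with $U_0$ the set of nodes at sites $P-2,P-1,P$. Each site has boundedly many nodes, so ordering the variables of the main block by site gives bounded bandwidth. Here $m=O(P)$ and $N=P$.

*Case (b).* Choose a prime $\nu$ with $2h<\nu\le4h$. In each track, let the classes $2,\dots,\tau-2$ and their links form the graph of Lemma 4. Link site $x$ of class 1 to $\lambda x\bmod\nu$ in class 2, where the nonzero multiplier $\lambda$ depends only on the track and is specified below. Link each site of class $\tau-1$ to its residue in class $\tau-2$.

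Consider a wire leaving block $(c,d)$.

- In the first track, fixing $y_1$ fixes $j=c-d$. The site $x=j+2d$ must be sent to $c+\Delta c=(x+j)/2+\Delta c$. Take $\lambda=1/2\bmod\nu$.
- In the second track, fixing $x_{\tau-1}$ fixes $c$. The site $y=c-d$ must be sent to $y+\Delta c-\Delta d$ if the input ends in $J$, and to $-y+2c+\Delta c+\Delta d$ otherwise. Take $\lambda=1$ or $\lambda=-1$, respectively.

In each family in (R), the starting sites differ by at most $2h$ and so are distinct modulo $\nu$. The required map is multiplication by $\lambda$ followed by a shift common to the family. Lemma 4 supplies disjoint paths for that shift whose union is induced. Each site of class 1 or $\tau-1$ has only one neighbour in the graph of Lemma 4, so the extended paths satisfy (R).

Declare all unconstrained pairs free. We have $m=O(P+h\log\log h)$ and $N\ge Ph$. Taking $P$ and $h$ to be small constant multiples of $p$ and $p/\log\log p$, respectively, proves (b). ∎

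## Appendix 3

**Proof of Theorem 2.** Let $\kappa_0$ be the condition number of the maximum likelihood estimate in $L$, or $\infty$ if there is none. The path is constant for $\kappa\ge\kappa_0$. For $1<\kappa<\kappa_0$, we have $\operatorname{cond}(\hat\Omega)=\kappa$.

Write the constraint as $uI\preceq\Omega\preceq\kappa uI$. By Slater's condition, the solution is characterized by the existence of $u>0$, $\Psi$ and $Z,Z'\succeq0$ such that

$$
\begin{gathered}
\Omega\in L,\qquad uI\preceq\Omega\preceq\kappa uI,\qquad\Psi\Omega=I,\qquad S-\Psi-Z+Z'\perp L,\\
\operatorname{tr}Z=\kappa\operatorname{tr}Z',\qquad\langle Z,\Omega-uI\rangle=\langle Z',\kappa uI-\Omega\rangle=0.
\end{gathered}
$$

Express each positive semidefinite matrix as $FF^T$, and express $u>0$ as $ut^2=1$. To impose $\mu_-\ge a$ or $\mu_+\ge a$, give the appropriate factor $p-a$ columns. Within $(1,\kappa_0)$, each of the $2p$ sets $\{\kappa:\mu_\pm(\kappa)\ge a\}$ is then the projection of a real algebraic set. That set is defined by equations of degree at most three in $M=O(p^2)$ variables.

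By Milnor (1964), the common real zeros of polynomials of degree at most $d$ in $M$ variables form at most $d(2d-1)^{M-1}$ connected components. Each of our sets is therefore a union of $2^{O(M)}$ intervals, possibly degenerate. Every knot in $(1,\kappa_0)$ is an endpoint of one of them. This proves the first bound.

For bandwidth $k$, we reduce the number of variables to $O(pk^2)$ by keeping only the entries within the band.

- The band of $Z$ has a positive semidefinite completion if and only if its consecutive principal blocks of order $k+1$ are positive semidefinite (Grone et al., 1984). Factor these blocks separately, and do the same for $Z'$.
- Write $\Omega=HH^T$ with $H$ banded and lower triangular. Replace $\Psi\Omega=I$ by $(\Psi H)_{ij}H_{jj}=\mathbf 1\{i=j\}$ for $j\le i\le\min(j+k,p)$. These equations hold for $\Psi=\Omega^{-1}$, involve only the band of the symmetric matrix $\Psi$, and determine it by downward induction on $j$.
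- A banded positive semidefinite matrix of rank $r$ has a banded Cholesky factor $F$ with $r$ nonzero columns. Use such factors for $\Omega-uI$ and $\kappa uI-\Omega$. Impose the rank bound through variables $\epsilon_j=\epsilon_j^2$ with $\sum_j\epsilon_j=p-a$ and $(1-\epsilon_j)F_{ij}=0$.

All equations still have degree at most three, and the same count applies. ∎
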